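\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{{\mathsf T}}
\newcommand{\D}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\sq}{^{\circ2}}
\newcommand{\wh}{\widehat}
\newcommand{\fr}{_{\rm free}}
\DeclareMathOperator{\dg}{dg}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{A sharp threshold for solving linear least squares problems without bias from partially observed data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when the solution of a least squares problem, rather than its gradient, can be estimated without asymptotic bias from one partially observed copy of the data. Consider any well-conditioned deterministic $m\times n$ matrix with entries of size $O(m^{-1/2})$, each observed with probability $p$ and replaced by zero otherwise. We prove that this is possible with bounded mean square error if and only if $p>\varrho/(1+\varrho)$, where $\varrho$ is an explicit spectral radius attached to the matrix. Above the threshold we find the smallest possible error exactly, and we attain it by a diagonal correction of the augmented system. For Gaussian matrices the threshold is $\sqrt{n/m}$, and the optimal method differs from the stochastic gradient method of Du and Sun by one scalar factor.

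{\bf Keywords}. linear least squares problem, partially observed data, inversion bias, sharp threshold, stochastic gradient descent

{\bf AMS subject classifications}: 65F20, 60B20, 62C20, 68W20
\end{abstract}

\section{Introduction}

Several stochastic gradient descent (SGD) methods have been designed for least squares problems with missing entries \cite{MN,DS,SBDJ,HMS}. They share one principle: the gradient is corrected until it is unbiased. When the number of unknowns is comparable to the number of equations, however, an unbiased gradient does not give an unbiased solution.

We work in the model of Du and Sun \cite{DS}. A deterministic matrix $A\in\mathbb R^{m\times n}$ of full column rank and a vector $b\in\mathbb R^m$ are seen only through
\[
\wh A=[\delta_{ij}A_{ij}],\qquad \wh b=[\delta_ib_i],
\]
where the mask variables $\delta_{ij}\sim{\rm Bernoulli}(p)$ and $\delta_i\sim{\rm Bernoulli}(q)$ are independent. The goal is to find $x_*=A^\dag b$ from $\wh A$ and $\wh b$. Averaged over its row and column index sets, the stochastic gradient of \cite{DS} is a multiple of the residual of the system
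\begin{equation}\label{normal}
\wh H_\zeta x=\frac{\wh A^\T\wh b}{pq},\qquad
\wh H_\zeta=\frac{1}{p^2}\wh A^\T\wh A-\zeta\,\frac{1-p}{p^2}\diag(\wh A^\T\wh A),
\end{equation}
with $\zeta=1$. The convergence proof in \cite{DS} also averages over the mask at every step, so it describes a mask that is redrawn each time. Sportisse et al.\ \cite{SBDJ} made this observation about the method of Ma and Needell \cite{MN}, and they analyzed a single pass over the rows instead. With a fixed mask and many passes, the iteration aims at the solution of (\ref{normal}), which is biased although $\E\wh H_1=A^\T A$. This suggests the following question. \emph{For which $A$ and $p$ can the solution itself be estimated without bias from one mask, and what is the smallest error at which this can be done?}

For regression with missing covariates and randomly drawn rows, error rates are known up to constant or logarithmic factors \cite{LW,WWBS,RB}. Such rates do not locate a threshold in the ratio $n/m$. For i.i.d.\ entries and $n/m\to\gamma<1$, Jurczak and Rohde \cite{JR} showed that the debiased Gram matrix becomes indefinite below $p=2\sqrt\gamma-\gamma$. The idea of removing the bias of an inverse by running a deterministic equivalent backwards goes back to Girko's estimators for regularized solutions of noisy systems \cite{Girko}. It has been used for sketching and row sampling \cite{DLDM,NLLM,NGDL}, and by Lu \cite{Lu} for linear functionals in fully observed random-design regression. Etter and Ying \cite{EY} reduce the error in noisy systems by shifting the operator. To our knowledge, neither a threshold nor an optimal error has been determined for a given matrix with missing entries.

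{\it Main contributions}. We answer the question, as $m\to\infty$, for well-conditioned deterministic matrices with small entries.
\begin{itemize}
\item[(i)] We give an asymptotically unbiased method that uses only $\wh A,\wh b,p,q$. Its mean square error is an explicit quantity $V(A,b)$, up to $o(1)$ (Theorem \ref{upper}).
\item[(ii)] No estimator that is asymptotically unbiased near $(A,b)$ has a smaller error (Theorem \ref{lower}).
\item[(iii)] If the entries are $O(m^{-1/2})$, such an estimator with bounded error exists exactly when $p>\varrho/(1+\varrho)$ (Theorem \ref{threshold}). The number $\varrho=\varrho(A)$ is not determined by the singular values of $A$. For square matrices the threshold is at least $1/2$, with equality for orthogonal ones.
\item[(iv)] For Gaussian matrices the optimal method is (\ref{normal}) with $\zeta=1-\gamma/p$. This choice removes the bias and extends the stable range of SGD from $p>2\sqrt\gamma-\gamma$ to $p>\sqrt\gamma$.
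\end{itemize}

{\it Organization of this paper}. Notation is collected below. Section 2 derives the method and proves the three main theorems. Section 3 treats Gaussian data, and Section 4 lists what remains open.

{\it Notation}. We write $B\sq$ for the entrywise square of a matrix or vector, $\circ$ for the entrywise product, $\|\cdot\|_\infty$ for the maximum absolute row sum, and $\one$ for the vector of ones. The vector of diagonal entries of $N$ is $\dg N$, the diagonal matrix with diagonal $v$ is $\Diag(v)$, and $\diag(N)=\Diag(\dg N)$. For $B\in\mathbb R^{m\times n}$ we put
\[
\D(B)=\begin{bmatrix}0&B\\B^\T&0\end{bmatrix},\qquad
\Pi=\begin{bmatrix}0&I_n\end{bmatrix},\qquad
\pi=\begin{bmatrix}0_m\\ \one_n\end{bmatrix}.
\]
The probabilities $p\in(0,1)$ and $q\in(0,1]$ are fixed, and $\theta=(1-p)/p$, $\theta_b=(1-q)/q$. Statements refer to sequences of problems with $m\to\infty$ and $n\le m$. The letters $C,c$ denote positive constants independent of $m$, and $o(1)$ for vectors and matrices refers to $\|\cdot\|_2$. Since the sequences are arbitrary, all limits are uniform over the problems that satisfy the stated bounds.

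\section{A corrected augmented system for partially observed data}

We call $(A,b)$ \emph{admissible} if, for fixed $\kappa\ge1$ and $\nu\in(0,1/2]$,
\begin{equation}\label{adm}
\kappa^{-1}\le\sigma_{\min}(A)\le\|A\|_2\le\kappa,\qquad \|b\|_2\le\kappa,\qquad |A_{ij}|,\,|b_i|\le\kappa m^{-\nu}.
\end{equation}
An \emph{estimator} $T$ is any function of $(\wh A,\wh b)$, possibly randomized, with values in $\mathbb R^n$. Its \emph{risk} on a set $\mathcal G$ of problems is $\sup_{\mathcal G}\E\|T-A^\dag b\|_2^2$. It is \emph{asymptotically unbiased} on $\mathcal G$ if $\sup_{\mathcal G}\|\E T-A^\dag b\|_2\to0$. This property is necessary if the predictions $u^\T T$ are to be consistent in mean square, uniformly over unit vectors $u$.

The least squares problem is equivalent to the augmented system $Kz=\beta$, where
\[
K=\begin{bmatrix}I&A\\A^\T&0\end{bmatrix},\quad
z=\begin{bmatrix}b-Ax_*\\x_*\end{bmatrix},\quad
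\beta=\begin{bmatrix}b\\0\end{bmatrix},\quad
M:=K^{-1}=\begin{bmatrix}I-AA^\dag&(A^\dag)^\T\\A^\dag&-(A^\T A)^{-1}\end{bmatrix}.
\]
We write $K(B)$ for the augmented matrix of $B$. Our results are expressed through two nonnegative symmetric matrices,
\[
S=\D(A\sq),\qquad R=M\sq .
\]
For admissible problems, $\|M\|_2$, $\|S\|_\infty$ and $\|R\|_\infty$ are bounded. Define
\[
\varrho(A)=\text{spectral radius of }SR,\qquad
\Gamma(A)=\Big\|\sum_{k\ge0}(\theta SR)^k\Big\|_\infty,\qquad y_k=(SR)^k\pi,
\]
and
\[
V_{k_0}(A,b)=\sum_{k=1}^{k_0}\theta^k\,y_k^\T z\sq+\theta_b\sum_{k=0}^{k_0}\theta^k\,y_k^\T R\beta\sq .
\]
The number $\Gamma(A)$ is finite exactly when $\theta\varrho(A)<1$, that is, when $p>\varrho(A)/(1+\varrho(A))$. In that case $V_{k_0}$ increases to
\begin{equation}\label{V}
V(A,b)=y^\T\big(z\sq+\theta_bR\beta\sq\big)-\|x_*\|_2^2,\qquad y=(I-\theta SR)^{-1}\pi .
\end{equation}

The matrix $K(\wh A/p)$ has mean $K$ and entrywise variances $\theta S$. The Dyson equation of random matrix theory predicts that the inverse of $K(\wh A/p)+\Diag(d)$ is on average close to a matrix $N$ satisfying
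\[
N^{-1}+\theta\Diag(S\dg N)=K+\Diag(d).
\]
To obtain $N=M$ we should therefore take $d=\theta S\dg M$. This corrects the rows as well as the columns, whereas (\ref{normal}) corrects only the columns. The vector $d$ depends on $A$, and Algorithm 1 estimates it. The algorithm splits one Bernoulli mask into independent ones, a device familiar from \cite{CLMW}.

\begin{center}
\begin{tabular}{p{142mm}}
\toprule {\bf Algorithm 1:} Estimation of the diagonal correction\\ \midrule
Set $J=\lceil\sqrt{\log m}\,\rceil$, $\alpha=J^{-1/2}$ and $p_0=1-(1-p)^{1/(2J)}$\\
Expand $\varphi(x)=\alpha x\sum_{j<J}(1-\alpha x^2)^j=\sum_{j=1}^{2J}c_jx^j$\\
Independently for each $(i,j)$, draw $2J$ i.i.d.\ Bernoulli$(p_0)$ variables $\omega^{(l)}_{ij}$, conditioned on not all being zero\\
Set $K_l=K(\omega^{(l)}\circ\wh A/p_0)$ and $\wh g=\sum_jc_j\dg(K_1K_2\cdots K_j)$\\
Return $\wh d=\theta\wh S\wh g$, where $\wh S=\D(\wh A\sq)/p$\\
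\bottomrule
\end{tabular}

\medskip
\begin{tabular}{p{142mm}}
\toprule {\bf Algorithm 2:} The corrected augmented system\\ \midrule
Set $\wh Y=K(\wh A/p)+\Diag(\wh d)$ and $\wh\beta=[\,\wh b^\T/q\ \ 0\,]^\T$\\
Return $\widetilde x=\Pi\wh Y^{-1}\wh\beta$ if $\|\wh Y^{-1}\|_2\le\log m$, and $\widetilde x=0$ otherwise\\
\bottomrule
\end{tabular}
\end{center}

Here and below, a bound on an inverse includes its existence. The system in Algorithm 2 is consistent and, apart from its diagonal, as sparse as $\wh A$. It can be solved to any accuracy by \cite[Algorithm 1]{DS}.

The following cases illustrate the number $\varrho(A)$.
\begin{itemize}
\item[(i)] Always $\varrho(A)\ge n/m$. Indeed, for $\lambda>\varrho(A)$ the positive vector $\phi=\sum_k(SR/\lambda)^k\one$ satisfies $SR\phi\le\lambda\phi$. Divide the $i$th inequality by $\phi_i$, sum over $i\le m$, and use the Cauchy--Schwarz inequality:
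\[
\lambda m\ge\sum_{j=1}^n\Big(\sum_{i=1}^m A_{ij}^2/\phi_i\Big)\Big(\sum_{i=1}^m(A^\dag)_{ji}^2\phi_i\Big)\ge\sum_{j=1}^n(A^\dag A)_{jj}^2=n .
\]
\item[(ii)] If $m=n$, then $SR$ is block triangular and $\varrho(A)$ is the spectral radius of $A\sq(A^{-1})\sq$. It is invariant under row and column scaling. It equals its minimum value $1$ for orthogonal $A$, since then $A\sq$ is doubly stochastic.
\item[(iii)] If $m=n$ and all entries have the same modulus, then $\varrho(A)=\|A\|_F^2\|A^{-1}\|_F^2/n^2$. A column-scaled orthogonal matrix with the same singular values has $\varrho=1$.
\end{itemize}

\subsection{Error analysis}

We begin with five lemmas. Lemma \ref{free} is quoted from the literature. Lemma \ref{key} computes the first two moments of a corrected inverse, and Lemma \ref{corr} justifies Algorithm 1. Lemmas \ref{var} and \ref{weights} turn the same moments into a lower bound for all estimators.

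\begin{lemma}[\cite{BBvH,BvH}]\label{free}
Let $X=X_0+\sum_eZ_e$ have order at most $4m$, where $X_0$ is deterministic and symmetric and the $Z_e$ are independent, centered and symmetric. Suppose that $\|\sum_e\E Z_e^2\|_2\le C$, that $\|Z_e\|_2\le Cm^{-\nu}$, and that the covariance matrix of the entries of $X$ has norm at most $Cm^{-2\nu}$. Let $X\fr$ be the matrix whose entries form a semicircular family with the same means and covariances, and let $\tau$ denote the underlying state, applied entrywise. Then:
\begin{itemize}
\item[(a)] with probability $1-O(m^{-2})$, every eigenvalue of $X$ is within $o(1)$ of the spectrum of $X\fr$;
\item[(b)] $\E(X-{\rm i}\eta I)^{-1}=\tau\big((X\fr-{\rm i}\eta I)^{-1}\big)+o(1)$ for every fixed $\eta>0$;
\item[(c)] $\|X\fr-X_0\|\le2\|\sum_e\E Z_e^2\|_2^{1/2}$.
\end{itemize}
\end{lemma}

Part (a) is the sharp matrix concentration theorem of \cite[Section 2.3]{BvH}. Part (b) combines resolvent universality \cite[Section 2.2]{BvH} with \cite[Theorem 2.8]{BBvH}. Part (c) is \cite[Lemma 2.5]{BBvH}.

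\begin{lemma}\label{key}
Let $E\in\mathbb R^{m\times n}$ have independent centered entries with $|E_{ij}|\le Cm^{-\nu}$, and put $\Sigma=\D(\E E\sq)$. Let $N$ be deterministic and symmetric, and put $F=\Sigma N\sq$. Assume that $\|\Sigma\|_\infty$, $\|N\|_2$, $\|N^{-1}\|_2$ and $\|\sum_{k\ge0}F^k\|_\infty$ are bounded. Set
\[
Y=N^{-1}+\Diag(\Sigma\dg N)+\D(E).
\]
Then there is a constant $C_1$ such that $\|Y^{-1}\|_2\le C_1$ with probability $1-O(m^{-2})$. Let $G=Y^{-1}$ on this event and $G=0$ otherwise. For fixed $t\in[0,1]$, define $Y_t$ and $G_t$ in the same way after resampling each entry of $E$ independently with probability $1-t$. For every deterministic symmetric $Z$ with $\|Z\|_2\le1$,
\begin{align}
\E G&=N+o(1),\label{m1}\\
\E[GZG_t]&=N\Big(Z+\Diag\Big(\sum_{k\ge1}t^kF^{k-1}\Sigma\dg(NZN)\Big)\Big)N+o(1).\label{m2}
\end{align}
In particular,
\begin{equation}\label{m3}
\E[G\,\Pi^\T\Pi\, G_t]=N\Diag\Big(\sum_{k\ge0}t^kF^k\pi\Big)N+o(1).
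\end{equation}
\end{lemma}

\begin{proof}
The vector $u=\sum_kF^k\one$ satisfies $\one\le u\le C\one$ and $Fu=u-\one\le(1-1/C)u$. Hence
\begin{equation}\label{geo}
\|F^k\|_\infty\le C(1-1/C)^k .
\end{equation}

We first compute in the free model, using a factorization of the kind introduced by Lehner \cite{Lehner}. For a position $e=(i,j)$ let $B_e=(\E E_{ij}^2)^{1/2}\D(I_{:,i}I_{:,j}^\T)$. Choose orthonormal families $(f_e)$ and $(f'_e)$ in a real Hilbert space such that $\langle f_e,f'_{e'}\rangle$ equals $t$ for $e=e'$ and $0$ otherwise. Let $\ell_e,\ell'_e$ be their creation operators on the full Fock space, whose vacuum vector $\Omega$ defines $\tau$ \cite{NS}. Put $L=\sum_eB_e\otimes\ell_e$ and $L'=\sum_eB_e\otimes\ell_e'$, and identify a matrix $Z$ with $Z\otimes1$. The joint free model of $(Y,Y_t)$ is
\[
Y\fr=\E Y+L+L^*,\qquad Y\fr'=\E Y+L'+L'^*.
\]
For symmetric $Z$ we have $L^*ZL=L'^*ZL'=\mathcal S[Z]$ and $L^*ZL'=t\,\mathcal S[Z]$, where
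\[
\mathcal S[Z]=\sum_eB_eZB_e=\Diag(\Sigma\dg Z)+\Sigma\circ Z .
\]
The last term is small, because
\[
\|\Sigma\circ Z\|_2\le\|\Sigma\circ Z\|_\infty\le\max_a\|\Sigma_{a,:}\|_2\,\|Z\|_2\le Cm^{-\nu}\|Z\|_2 .
\]
Let $\mathcal T[Z]=\mathcal S[NZN]$. Since $\dg(N\Diag(v)N)=N\sq v$, for each fixed $k\ge1$ we get
\begin{equation}\label{Tk}
((NL)^k)^*Z(NL)^k=\mathcal T^k[Z]=\Diag\big(F^{k-1}\Sigma\dg(NZN)\big)+o(1).
\end{equation}
With $Z=I$ this gives $\|(NL)^k\|^2=\|F^k\|_\infty+o(1)$. By (\ref{geo}), some fixed power of $NL$ has norm at most $1/2$ for all large $m$. So $\|(NL)^k\|\le C(1-c)^k$ for all $k$, and $I+NL$ has a bounded inverse. The same holds for $L'$. Now
\[
Y\fr=Y_0-\Sigma\circ N,\qquad Y_0=(I+NL)^*N^{-1}(I+NL).
\]
Therefore $\|Y\fr^{-1}\|\le C$ and $Y\fr^{-1}=Y_0^{-1}+o(1)$. Lemma \ref{free}(a) gives the claimed bound on $Y^{-1}$.

The operator $L^*$ annihilates every vector $v\otimes\Omega$, so
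\[
Y_0^{-1}(v\otimes\Omega)=\sum_{k\ge0}(-NL)^k(Nv\otimes\Omega).
\]
The $k$th term lies in the $k$-particle subspace, and these subspaces are orthogonal. The same expansion holds with $L'$. Consequently
\[
\tau(Y\fr^{-1})=N+o(1),\qquad
\tau\big(Y\fr^{-1}Z(Y\fr')^{-1}\big)=\sum_{k\ge0}t^kN\,\mathcal T^k[Z]\,N+o(1).
\]
By (\ref{Tk}) and the uniform geometric decay of the terms, these are the right-hand sides of (\ref{m1}) and (\ref{m2}).

To return to the random matrices, fix a small $s>0$ and let $X=\left[\begin{smallmatrix}Y&sZ\\sZ&Y_t\end{smallmatrix}\right]$. This matrix has one independent summand for each position $e$, supported on four entries of its own, so Lemma \ref{free} applies. When $\|Y^{-1}\|_2$ and $\|Y_t^{-1}\|_2$ are at most $C_1$, a Neumann expansion gives
\[
(X-{\rm i}s^2I)^{-1}=\begin{bmatrix}G&-sGZG_t\\-sG_tZG&G_t\end{bmatrix}+O(s^2).
\]
The complementary event has probability $O(m^{-2})$, and on it both matrices have norm at most $Cs^{-2}$. The same expansion holds for $X\fr$. We compare the first block rows by Lemma \ref{free}(b), and let $m\to\infty$ and then $s\to0$. This proves (\ref{m1}) and (\ref{m2}). Formula (\ref{m3}) is the case $Z=\Diag(\pi)$.
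\end{proof}

\begin{lemma}\label{corr}
For admissible problems, the output of Algorithm 1 satisfies $\|\wh d-\theta S\dg M\|_\infty=o(1)$ with probability $1-O(m^{-1})$.
\end{lemma}

\begin{proof}
Since $(1-p_0)^{2J}=1-p$, the products $\delta_{ij}\omega_{ij}^{(l)}$ are i.i.d.\ Bernoulli$(p_0)$, and $p_0\ge p/(2J)$. Thus the $K_l$ are independent with mean $K$, and the entries of $K_l-K$ are $O(Jm^{-\nu})$. The matrix Bernstein inequality \cite{Tropp} and Hoeffding's inequality give, for fixed vectors $u,v$ and with probability $1-O(m^{-3})$,
\[
\|K_l\|_2\le C\log m,\qquad |u^\T(K_l-K)v|\le CJm^{-\nu}\sqrt{\log m}\,\|u\|_2\|v\|_2 .
\]
We apply the second bound to each diagonal entry of each term in
\[
K_1\cdots K_j-K^j=\sum_{l=1}^jK^{l-1}(K_l-K)K_{l+1}\cdots K_j,
\]
conditionally on $K_{l+1},\dots,K_j$. We have $\sum_j|c_j|\le2^J$ and $(C\log m)^{2J}=m^{o(1)}$. A union bound therefore yields $\|\wh g-\dg\varphi(K)\|_\infty\le m^{-\nu+o(1)}$ with probability $1-O(m^{-1})$. Moreover, $M-\varphi(K)=M(I-\alpha K^2)^J$ has norm at most $Ce^{-c\sqrt J}$ for large $m$. Hence $\|\wh g-\dg M\|_\infty=o(1)$.

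Finally, $\E\wh S=S$ and the rows of $S$ have Euclidean norm $O(m^{-\nu})$. Hoeffding's inequality gives $\|(\wh S-S)v\|_\infty=o(1)$ for $v=\one$ and $v=\dg M$, with probability $1-O(m^{-1})$. The claim follows from $\wh S\wh g-S\dg M=\wh S(\wh g-\dg M)+(\wh S-S)\dg M$.
\end{proof}

For the lower bounds we randomize the problem itself. Let $\xi=(\xi_e)$ be independent variables, one for each position of the matrix and of the right-hand side. Let $(A',b')$ be a problem whose entry at $e$ is a function of $\xi_e$. A square integrable vector $\Phi(\xi)$ has the orthogonal Hoeffding decomposition $\Phi=\sum_U\Phi_U$ \cite{ES}, in which $\Phi_U$ depends only on $(\xi_e)_{e\in U}$ and is centered in each of these variables. We denote by $w_{k,l}(\Phi)$ the sum of $\E\|\Phi_U\|_2^2$ over the sets $U$ with $k$ matrix positions and $l$ right-hand side positions. The next lemma is a bound of Bhattacharyya type that tolerates a small bias. It rests on the tensorization of maximal correlation \cite{Wit}.

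\begin{lemma}\label{var}
Let $O_e$ be observations such that the pairs $(\xi_e,O_e)$ are independent. Suppose that
\begin{equation}\label{mc}
\Var f(O_e)\ge\lambda\Var\E[f(O_e)\mid\xi_e]
\end{equation}
for all square integrable $f$ at the matrix positions, and that the same holds with $\lambda_b$ at the other positions. Here $\lambda,\lambda_b\ge1$ are fixed. Let $\E\|\Phi\|_2^4\le C$, and let $\mathcal G$ be a set of values of $\xi$ of probability $1-o(1)$. Let $T$ be a possibly randomized function of the observations. Suppose that, uniformly on $\mathcal G$, the vector $x'=A'^\dag b'$ is bounded, $\Phi=x'+o(1)$ and $\E[T\mid\xi]=x'+o(1)$. Then for every fixed $k_0$,
\[
\sup_{\xi\in\mathcal G}\E\big[\|T-x'\|_2^2\mid\xi\big]\ge\sum_{k=0}^{k_0}\sum_{l=0}^1(\lambda^k\lambda_b^l-1)\,w_{k,l}(\Phi)-o(1).
\]
\end{lemma}

\begin{proof}
The right-hand side is bounded, so we may pass to a subsequence on which the left-hand side is bounded. Choose $r_m\to\infty$ with $r_m^2\,\mathbb P(\mathcal G^c)\to0$, and project $T$ onto the ball of radius $r_m$ about $0$. On $\mathcal G$ this does not increase the error, and it changes the conditional mean by at most $C/r_m$. Then average $T$ over its internal randomness, which again does not increase the error.

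For the resulting $T$, put $\psi=\E[T\mid\xi]$. By the choice of $r_m$ and the fourth moment bound, $\E\|\psi-\Phi\|_2^2\to0$. Hence $w_{k,l}(\psi)=w_{k,l}(\Phi)+o(1)$. Also, the left-hand side of the claim is at least $\E\|T-\psi\|_2^2-o(1)$.

Decompose $T=\sum_UT_U$ with respect to the independent variables $O_e$. The map $T\mapsto\psi$ is a tensor product of one-variable conditional expectations. Each of them fixes constants and sends centered functions to centered functions, with the contraction (\ref{mc}). So $\psi_U=\E[T_U\mid\xi]$, and $\E\|T_U\|_2^2\ge\lambda^k\lambda_b^l\,\E\|\psi_U\|_2^2$ when $U$ has type $(k,l)$. Therefore
\[
\E\|T-\psi\|_2^2=\E\|T\|_2^2-\E\|\psi\|_2^2\ge\sum_{k,l}(\lambda^k\lambda_b^l-1)\,w_{k,l}(\psi).
\]
All terms are nonnegative, so we may keep only those with $k\le k_0$ and $l\le1$.
\end{proof}

\begin{lemma}\label{weights}
Let $G$ be as in Lemma \ref{key}, with $E_{ij}$ a function of $\xi_{ij}$. Let $\beta'\in\mathbb R^{m+n}$ end in $n$ zeros, with $\beta'_i$ a function of $\xi_i$ for $i\le m$, and let $\E\|\beta'\|_2^2\le C$. Denote its mean by $\bar\beta$ and the vector of its variances by $\sigma$. Then $\Phi=\Pi G\beta'$ satisfies, for every fixed $k$,
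\[
w_{k,0}(\Phi)=(F^k\pi)^\T(N\bar\beta)\sq+o(1),\qquad
w_{k,1}(\Phi)=(F^k\pi)^\T N\sq\sigma+o(1).
\]
\end{lemma}

\begin{proof}
Averaging over the resampling multiplies a component with $k$ matrix positions by $t^k$. Put $Q_t=\E[G\,\Pi^\T\Pi\,G_t]$. Since $\Phi$ is linear in $\beta'$,
\[
\sum_kt^kw_{k,0}(\Phi)=\bar\beta^\T Q_t\bar\beta,\qquad \sum_kt^kw_{k,1}(\Phi)=\sigma^\T\dg Q_t .
\]
By (\ref{m3}), for each $t\in[0,1]$ these differ by $o(1)$ from the power series with the claimed coefficients. All four series have nonnegative coefficients with bounded sums, so they are uniformly bounded on the unit disc. By Vitali's theorem the differences tend to zero locally uniformly there, and so does each of their coefficients.
\end{proof}

We can now prove the main results. The first gives the exact error of Algorithm 2.

\begin{theorem}\label{upper}
Let $(A,b)$ be admissible with $\Gamma(A)\le C$. Then the output of Algorithm 2 satisfies
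\[
\|\E\widetilde x-x_*\|_2\to0,\qquad
\sup_{\|u\|_2=1}\E\big(u^\T\widetilde x-u^\T x_*\big)^2\to0,\qquad
\E\|\widetilde x-x_*\|_2^2=V(A,b)+o(1).
\]
The same holds for any other $\wh d$ that satisfies the conclusion of Lemma \ref{corr}.
\end{theorem}

\begin{proof}
Apply Lemma \ref{key} with $E=\wh A/p-A$, $\Sigma=\theta S$ and $N=M$. By Lemma \ref{corr}, with probability $1-O(m^{-1})$ we have $\wh Y=Y+o(1)$ and $\wh Y^{-1}=G+o(1)$. We always have $\|\wh\beta\|_2\le C$ and $\|\widetilde x\|_2\le C\log m$. Thus $\E\|\widetilde x-\Pi G\wh\beta\|_2^2\to0$.

The vector $\wh\beta$ is independent of $G$ and has mean $\beta$, so (\ref{m1}) gives $\E\widetilde x=\Pi M\beta+o(1)=x_*+o(1)$. Its second moment matrix $\beta\beta^\T+\theta_b\Diag(\beta\sq)$ has bounded trace. Hence (\ref{m3}) with $t=1$ gives
\[
\E\|\widetilde x\|_2^2=y^\T z\sq+\theta_b\,y^\T R\beta\sq+o(1),
\]
which proves the last claim.

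For the middle claim, use (\ref{m2}) with $t=1$ and $Z=vv^\T$, where $v=\Pi^\T u$. Both $\|S(Mv)\sq\|_\infty$ and $(\beta\sq)^\T(Mv)\sq$ are $O(m^{-2\nu})$. So $\E(u^\T\widetilde x)^2=(u^\T x_*)^2+o(1)$, and the claim follows from the convergence of the mean.
\end{proof}

The second result shows that $V(A,b)$ cannot be improved, even by an estimator designed for the given $(A,b)$. For fixed $0<h\le1/(2\kappa)$, let $\mathcal N_h(A,b)$ be the set of problems $(A',b')$ that arise from $(A,b)$ by replacing some entries with zeros and satisfy $\|A'-A\|_2\le h$ and $\|b'-b\|_2\le h$. These problems are admissible with $2\kappa$ in place of $\kappa$.

\begin{theorem}\label{lower}
Let $(A,b)$ be admissible, and let $T$ be asymptotically unbiased on $\mathcal N_h(A,b)$.
\begin{itemize}
\item[(a)] For every fixed $k_0$, the risk of $T$ on $\mathcal N_h(A,b)$ is at least $V_{k_0}(A,b)-o(1)$.
\item[(b)] If $\Gamma(A)\le C$, then this risk is at least $V(A,b)-o(1)$. In that case, for all small $h$, Algorithm 2 is asymptotically unbiased on $\mathcal N_h(A,b)$ with risk at most $V(A,b)+O(h)+o(1)$.
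\end{itemize}
\end{theorem}

\begin{proof}
(a) Fix a small $\varepsilon>0$ and put $\vartheta=\varepsilon/(1-\varepsilon)$. Let the $\xi_e$ be Bernoulli$(1-\varepsilon)$, and obtain $(A',b')$ by multiplying each entry of $(A,b)$ by its $\xi_e$. The data of the problem $(A',b')$ are functions of the binary variables $O_e=\xi_e\delta_e$. At a matrix position, $\xi_e/\E\xi_e$ and $O_e/\E O_e$ have variances $\vartheta$ and $\theta+\vartheta/p$, and covariance $\vartheta$. Every function of a binary variable is affine, so (\ref{mc}) holds with
\begin{equation}\label{lam}
\lambda\vartheta=\theta+\vartheta/p,\qquad\text{and likewise}\qquad\lambda_b\vartheta=\theta_b+\vartheta/q .
\end{equation}

Let $E=A'/(1-\varepsilon)-A$, so that $\Sigma=\vartheta S$. For small $\varepsilon$, the map $g\mapsto\dg\big((K-\vartheta\Diag(Sg))^{-1}\big)$ sends the cube $\|g\|_\infty\le2\|M\|_2$ continuously into itself. By Brouwer's theorem there is a symmetric $N$ with
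\[
N^{-1}+\vartheta\Diag(S\dg N)=K,\qquad\|N-M\|_2\le C\vartheta .
\]
Since $\|F\|_\infty\le C\vartheta$, Lemma \ref{key} applies, and its matrix $Y$ is $K(A'/(1-\varepsilon))$. Let $\beta'=[\,b'^\T/(1-\varepsilon)\ \ 0\,]^\T$, so that $\bar\beta=\beta$ and $\sigma=\vartheta\beta\sq$. Then $\Phi=\Pi G\beta'$ is bounded, and it equals $A'^\dag b'$ whenever $G\ne0$.

By Lemma \ref{free}(a,c), $\|E\|_2\le2\kappa\sqrt\vartheta+o(1)$ with probability $1-o(1)$. The variable $\|b'-b\|_2^2$ has mean at most $\varepsilon\kappa^2$ and variance $O(m^{-2\nu})$. For small $\varepsilon$, the event
\[
\mathcal G=\{G\ne0,\ (A',b')\in\mathcal N_h(A,b)\}
\]
therefore has probability $1-o(1)$, and Lemma \ref{var} applies.

The Cauchy--Schwarz inequality gives $\|N\sq-R\|_\infty\le C\vartheta$ and $\|(N\beta)\sq-z\sq\|_1\le C\vartheta$. By Lemma \ref{weights}, for $k\le k_0$,
\[
w_{k,0}=\vartheta^k\big(y_k^\T z\sq+O(\vartheta)\big)+o(1),\qquad
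w_{k,1}=\vartheta^{k+1}\big(y_k^\T R\beta\sq+O(\vartheta)\big)+o(1),
\]
where the implied constants may depend on $k_0$ but not on $\varepsilon$ or $m$. By Lemma \ref{var} and (\ref{lam}), the risk is at least $V_{k_0}(A,b)-O(\vartheta)-o(1)$. Now let $m\to\infty$ and then $\varepsilon\to0$.

(b) By (\ref{geo}) with $F=\theta SR$, we have $V-V_{k_0}\le C(1-c)^{k_0}$. So the lower bound follows from (a). For $(A',b')\in\mathcal N_h(A,b)$ we have $S-S'=\D((A-A')\sq)$, whence $\|S-S'\|_\infty\le h^2$. Also $\|M'-M\|_2\le Ch$, whence $\|R'-R\|_\infty\le Ch$. For small $h$, the bounded vector $u=\sum_k(\theta SR)^k\one$ thus satisfies $\theta S'R'u\le u-\one/2$, which gives $\Gamma(A')\le2\Gamma(A)$. The resolvent identity applied to (\ref{V}) shows that $V(A',b')=V(A,b)+O(h)$, and Theorem \ref{upper} finishes the proof.
\end{proof}

The third result locates the threshold. Let $\mathcal U_h(A)$ be the union of the sets $\mathcal N_h(A,b)$ over all $b$ that satisfy (\ref{adm}).

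\begin{theorem}\label{threshold}
Let $A$ satisfy (\ref{adm}) with $\nu=1/2$, and suppose that $\varrho(A)\to\varrho$. Put $p_*=\varrho/(1+\varrho)$.
\begin{itemize}
\item[(a)] If $p>p_*$, then $\Gamma(A)$ is bounded for large $m$. Hence, for small $h$, Algorithm 2 is asymptotically unbiased and has bounded risk on $\mathcal U_h(A)$.
\item[(b)] If $p\le p_*$, then for every $0<h\le1/(2\kappa)$, every estimator that is asymptotically unbiased on $\mathcal U_h(A)$ has risk tending to infinity there.
\end{itemize}
In particular, the threshold does not depend on $q$.
\end{theorem}

\begin{proof}
Since $\nu=1/2$, all entries of $S$, $SR$ and $SRS$ are at most $C/m$.

(a) Let $\Lambda+B$ be a Schur form of $\theta SR$, with $\Lambda$ diagonal and $B$ strictly upper triangular. For large $m$ we have $\|\Lambda\|_2\le1-c$, and $\|B\|_F\le\|\theta SR\|_F\le C$. So $B_1=(I-\Lambda)^{-1}B$ is strictly upper triangular with bounded Frobenius norm. Let $r_a$ be the norm of its $a$th row. Repeated use of the Cauchy--Schwarz inequality gives the known bound \cite{Gil}
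\[
\|B_1^k\|_2^2\le\sum_{a_1<\dots<a_k}r_{a_1}^2\cdots r_{a_k}^2\le\frac{\|B_1\|_F^{2k}}{k!}.
\]
Since $(I-\Lambda-B)^{-1}=\sum_kB_1^k(I-\Lambda)^{-1}$, we obtain $\|(I-\theta SR)^{-1}\|_2\le C$. Hence $u=(I-\theta SR)^{-1}\one$ has $\|u\|_1\le Cm$. The identity $u=\one+\theta SRu$ then gives $\Gamma(A)=\|u\|_\infty\le C$. The rest follows from Theorem \ref{lower}(b).

(b) The matrices $W_k=R(SR)^k$ are symmetric. Put $\pi_1=\one-\pi$, $\pi_2=\pi$ and $a_k=\pi_1^\T W_k\pi_2/m$. We claim that for $l=1,2$ and $k\ge1$, with $C$ independent of $k$,
\begin{equation}\label{cut}
\frac1m\pi_l^\T W_k\pi_l\le C\Big(a_{k-1}+\sum_{j=0}^{k-2}a_ja_{k-2-j}\Big).
\end{equation}
Say that an index has type $l$ if it lies in the support of $\pi_l$. The number $\pi_l^\T W_k\pi_l$ is a sum over walks that alternate $R$-steps and $S$-steps and have both ends of type $l$. Every $S$-step changes the type. Thus the first $R$-step that ends in type $l$ also starts in type $l$.

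Suppose first that this is an interior step. Together with its two neighboring $S$-steps, it joins two indices of the other type, with total weight at most an entry of $SRS$, hence at most $C/m$. The parts of the walk before and after it sum to at most $ma_j$ and $ma_{k-2-j}$, where $j$ records its location. Suppose next that it is the first or the last step. We sum out this step and its neighbor by $\|SR\one\|_\infty\le C$, and the remaining part sums to at most $ma_{k-1}$. This proves (\ref{cut}).

Next, $\varrho(A)^{k+1}\le\|SW_k\one\|_\infty\le(C/m)\one^\T W_k\one$. Put $s=\sum_{k=0}^{k_0}\theta^ka_k$. Expanding $\one=\pi_1+\pi_2$ and using (\ref{cut}), we find
\[
\sum_{k=1}^{k_0}\big(\theta\varrho(A)\big)^{k+1}\le C(s+s^2),
\]
with $C$ independent of $k_0$. Since $\theta\varrho\ge1$, it follows that $\liminf_ms\ge c\sqrt{k_0}-1$.

If $b$ is uniform on $\{\pm m^{-1/2}\}^m$, then $z\sq$ has mean $R\pi_1/m$, so $y_k^\T z\sq$ has mean $a_k$. Some such $b$ therefore satisfies $V_{k_0}(A,b)\ge s-a_0$, and $a_0\le C$. By Theorem \ref{lower}(a), the lower limit of the risk is at least $c\sqrt{k_0}-C$. As $k_0$ is arbitrary, the risk tends to infinity.
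\end{proof}

\section{Results for Gaussian data}

We now evaluate the theory for the matrices used in the experiments of \cite{DS}. Let $A$ have i.i.d.\ $N(0,1/m)$ entries, with $n/m\to\gamma\in(0,1)$. We use the Marchenko--Pastur law and the Bai--Yin theorem \cite{BS}.

\begin{corollary}\label{gauss}
The following hold uniformly on a set of matrices of probability $1-o(1)$. The matrix $A$ satisfies (\ref{adm}) with $\nu=1/4$ and a suitable $\kappa$, and $\varrho(A)\to\sqrt\gamma/(1-\sqrt\gamma)$. If $p>\sqrt\gamma$, then $\Gamma(A)$ is bounded, and for every admissible $b$,
\begin{equation}\label{VG}
V(A,b)=\frac{\gamma}{p^2-\gamma}\left((1-p)\|x_*\|_2^2+\frac{p(1-p)}{(1-\gamma)^2}\|b-Ax_*\|_2^2+\frac{p(1-q)}{q}\|b\|_2^2\right)+o(1).
\end{equation}
Moreover, $\wh d$ can then be chosen so that the system in Algorithm 2 reduces to (\ref{normal}) with $\zeta=1-\gamma/p$.
\end{corollary}

\begin{proof}
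Admissibility follows from the Bai--Yin theorem and Gaussian tail bounds. The row sums of the blocks of $S$ and $R$ are the diagonal entries of
\[
AA^\T,\quad A^\T A,\quad I-AA^\dag,\quad (A^\dag)^\T A^\dag,\quad (A^\T A)^{-1},\quad (A^\T A)^{-2}.
\]
These matrices have orthogonally invariant laws. By concentration on the sphere, their diagonal entries are uniformly within $o(1)$ of their normalized traces, whose limits are given by the Marchenko--Pastur law. Consider vectors that are constant on the first $m$ and on the last $n$ indices. Up to $o(1)$ in the maximum norm, $S$, $R$ and $SR$ act on them as
\[
\begin{bmatrix}0&\gamma\\1&0\end{bmatrix},\qquad
\begin{bmatrix}1-\gamma&\frac{\gamma}{1-\gamma}\\[2pt]\frac1{1-\gamma}&\frac1{(1-\gamma)^3}\end{bmatrix},\qquad
\begin{bmatrix}\frac\gamma{1-\gamma}&\frac{\gamma}{(1-\gamma)^3}\\[2pt]1-\gamma&\frac\gamma{1-\gamma}\end{bmatrix}.
\]
The last matrix has a positive eigenvector with eigenvalue $\sqrt\gamma/(1-\sqrt\gamma)$. Testing $SR$ on this vector gives the limit of $\varrho(A)$, and it bounds $\Gamma(A)$ when $p>\sqrt\gamma$. Solving a $2\times2$ system shows that the two blocks of $y$ tend to
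\[
\frac{\gamma p(1-p)}{(1-\gamma)^2(p^2-\gamma)}\qquad\text{and}\qquad 1+\frac{\gamma(1-p)}{p^2-\gamma}.
\]
The first block of $Ry$ then tends to $\gamma p/(p^2-\gamma)$. Substitution in (\ref{V}) gives (\ref{VG}).

The blocks of $\theta S\dg M$ tend to $-\theta\gamma/(1-\gamma)$ and $\theta(1-\gamma)$. We may therefore take $\wh d_i=-\theta\gamma/(1-\gamma)$ for $i\le m$ and $\wh d_{m+j}=\theta(1-\gamma)\|\wh A_{:,j}\|_2^2/p$. The leading block of $\wh Y$ is then $\frac{p-\gamma}{p(1-\gamma)}I$, and eliminating it gives (\ref{normal}) with $\zeta=1-\gamma/p$.
\end{proof}

Thus, for Gaussian matrices, it suffices to multiply the diagonal term in the stochastic gradient of \cite[Algorithm 2]{DS} by $1-n/(mp)$. To see that the resulting iteration is stable, put $W=\wh A^\T\wh A/p$. The entries of $\wh A$ are i.i.d., so in probability
\[
\wh H_\zeta=\frac{W-\zeta(1-p)I}{p}+o(1),\qquad
\lambda_{\min}(\wh H_\zeta)\to\frac{(1-\sqrt\gamma)^2-\zeta(1-p)}{p}.
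\]
For $\zeta=1-\gamma/p$ the limit is $(1-\sqrt\gamma/p)^2$, which is positive when $p>\sqrt\gamma$. The proof of \cite[Theorem 3]{DS} now applies to the fixed data, with expectations over the index sets only and with $\lambda_{\min}(\wh H_\zeta)$ in place of $\sigma_{\min}^2(A)$. For small constant step sizes it gives linear convergence to $\widetilde x$, up to a mean square error proportional to the step size.

For $\zeta=1$ the limit is negative when $p<2\sqrt\gamma-\gamma$, in agreement with \cite{JR}. The mean iteration is then unstable for every step size. When $p>2\sqrt\gamma-\gamma$ it is stable, but its limit is biased. To quantify this, take $b=Ax_*$ with a deterministic unit vector $x_*$. Then $\E[\wh b/q\mid\wh A]=\wh Ax_*$, and the law of $\wh A$ is invariant under signed permutations of the columns. Hence the mean of the solution of (\ref{normal}) over $A$ and the mask, restricted to an invariant event of probability $1-o(1)$, is $\chi x_*+o(1)$. With $\mu_\gamma$ denoting the Marchenko--Pastur law,
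\[
\chi=p\int\frac{w}{w-(1-p)}\,d\mu_\gamma(w)=\frac{2p}{p+\gamma+\sqrt{(p+\gamma)^2-4\gamma}}>1 .
\]
The table evaluates these limits for $q=p$ and the ratio $\gamma=0.2$ of \cite{DS}, for which $\sqrt\gamma\approx0.447$ and $2\sqrt\gamma-\gamma\approx0.694$. The entries come from the formulas and are not simulations.
\begin{center}
\begin{tabular}{lccccc}
\toprule
$p=q$&0.9&0.8&0.7&0.6&0.5\\ \midrule
$\zeta=1$: inflation factor $\chi$&1.034&1.106&1.400&unstable&unstable\\
$\zeta=1-\gamma/p$: mean square error $V$&0.066&0.182&0.414&1.000&4.000\\
\bottomrule
\end{tabular}
\end{center}

Theorem \ref{lower} uses a feature of the problem posed in \cite{DS}: a zero in $\wh A$ or $\wh b$ may be a missing entry or a true zero. Our last result shows that for Gaussian data neither the threshold nor the optimal error depends on this feature.

\begin{theorem}\label{known}
Let all entries of $A$ and $b$ be i.i.d.\ $N(0,1/m)$. Let $T$ be a function of $\wh A$, $\wh b$ and the masks that is asymptotically unbiased on a set of problems of probability $1-o(1)$. Then the lower limit of its risk on that set is infinite if $p\le\sqrt\gamma$, and is at least
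\[
\frac{\gamma p}{q(p^2-\gamma)}-\frac{\gamma}{1-\gamma}
\]
if $p>\sqrt\gamma$. Algorithm 2 attains this value on a suitable such set.
\end{theorem}

\begin{proof}
Let the $\xi_e$ be the entries, conditioned to have modulus at most $m^{-1/4}$. This changes probabilities by $o(1)$ and the common variance to $v/m$, where $v\to1$. Put $E=A/\sqrt v$ and $\beta'=\beta/\sqrt v$. Writing $\gamma$ for $n/m$, let
\[
N=\begin{bmatrix}(1-\gamma)I&0\\0&-(1-\gamma)^{-1}I\end{bmatrix}.
\]
Then the matrix $Y$ of Lemma \ref{key} equals $K(E)$. On blockwise constant vectors $F$ acts as
\[
\begin{bmatrix}0&\gamma(1-\gamma)^{-2}\\(1-\gamma)^2&0\end{bmatrix},
\]
whose square is $\gamma I$. So Lemmas \ref{key} and \ref{weights} apply, with $\bar\beta=0$ and $\sigma=(\one-\pi)/m$. They give $w_{2j-1,1}=\gamma^j+o(1)$ for $\Phi=\Pi G\beta'$, and $\Phi=A^\dag b$ whenever $G\ne0$.

The observation $O_e$ at a matrix position is $\xi_e$ with probability $p$ and an erasure symbol otherwise. Hence $\Var\E[f(O_e)\mid\xi_e]=p^2\Var f(\xi_e)\le p\Var f(O_e)$. So (\ref{mc}) holds with $\lambda=1/p$, and likewise with $\lambda_b=1/q$. We intersect the given set with $\{G\ne0,\ \|b\|_2\le2\}$, apply Lemma \ref{var}, and let $k_0\to\infty$. The lower limit of the risk is at least
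\[
\sum_{j\ge1}\gamma^j\big(p^{1-2j}q^{-1}-1\big),
\]
which is the stated bound. Finally, $\|b\|_2^2\to1$, $\|x_*\|_2^2\to\gamma/(1-\gamma)$ and $\|b-Ax_*\|_2^2\to1-\gamma$ in probability. With these values (\ref{VG}) equals the same bound.
\end{proof}

\section{Concluding remarks}

For a fixed mask, the number $\varrho(A)$ decides whether the least squares solution can be estimated with bounded error and without asymptotic bias, and $V(A,b)$ is the exact cost of doing so. The results are asymptotic, and the lower bounds do not apply to estimators that accept a nonvanishing bias. Algorithm 1 runs in polynomial time but is not meant to be economical, and a row-action estimate of the correction for general matrices would be useful. It also remains to find the optimal error for non-Gaussian problems when the masks are revealed.

\end{document}
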